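# SCORE DISTILLATION WITHOUT THE STUDENT SCORE: GUARANTEES AND LIMITS FOR POLYNOMIAL-SIZE SURROGATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score distillation trains a one-step generator against an auxiliary network, the surrogate. Its distributional guarantees assume that the surrogate approximates the generator's score. If one-way functions secure against circuits exist, this assumption can fail for every surrogate of polynomial size. We prove a guarantee that does not need it. For bounded data and generators, Brownian noising, and a bounded ReLU teacher, the surrogate only has to be nearly optimal among networks polynomially larger than the teacher and the tests of interest. The known total-variation bound for Score Identity Distillation (SiD) then holds for all these tests at the early-stopping noise level, with the same constants and a small additive error. A converse shows that, for an accurate teacher, passing efficient tests and defeating efficient surrogates are equivalent up to polynomial factors. Finally, the teacher's own architecture can be insufficient. We construct an accurate constant-depth teacher and a constant-depth student that drops 59 of 60 classes, as one faint coordinate reveals. No surrogate with a limited receptive field detects this collapse. Unless nonuniform $\mathsf{TC}^0=\mathsf{NC}^1$, no family of constant depth and polynomial size detects it in all large instances.

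## 1 INTRODUCTION

Score distillation turns a diffusion model into a generator that needs one network evaluation (Luo et al., 2023; Yin et al., 2024b; Zhou et al., 2024). A frozen *teacher* denoises the data, and a *student* generates samples. A *surrogate*, also called the critic or fake score, learns to denoise the student's samples. The student is updated until the surrogate and the teacher agree.

Anonymous (2026) converted this agreement into a guarantee for Score Identity Distillation (SiD). Their total-variation bound depends on the teacher's error, the attained objective, and the distance between the surrogate and the true student score. To control the last term, they build a surrogate with size bound $C\epsilon^{-3}\log^{d+12}(C/\epsilon)$, which is exponential in the dimension $d$. A polynomial bound cannot be expected, because a small generator can be pseudorandom (Proposition 3.8). This leaves a basic question:

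*What does score distillation guarantee when its surrogate cannot represent the student score, and how powerful must the surrogate be for that guarantee to hold?*

We answer it for bounded laws and a bounded ReLU teacher under Brownian noising. Any test that separates a noised distribution from the teacher's samples can be converted into a denoiser that beats the teacher on that distribution, up to terminal and discretization errors (Theorem 3.4). The conversion costs a polynomial factor in size and places no restriction on the distribution's complexity. Consequently, the bound of Anonymous (2026) holds for tests of bounded size, with the surrogate's score error replaced by its *optimization error within a polynomial-size class* (Theorem 3.6). The approximation error disappears.

The main difficulty is that a test sees only the final sample, while a denoiser must profit at intermediate noise levels without knowing any true score. We tilt the teacher's own sampler by the test. An exact identity shows that the resulting change of drift lowers the denoising loss under the *student's* law. Rollouts of the teacher estimate this drift, and a randomly shifted time grid avoids any dependence on the teacher's Lipschitz constant.

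We then determine the limits of this guarantee. A student that passes all efficient tests also defeats all efficient surrogates, up to the teacher's error and polynomial factors (Theorem 3.7). Moreover, a surrogate built like the teacher can miss a gross error. In Theorem 3.9 the teacher, a correct generator, a collapsed generator, and a test exposing the collapse all have constant depth. Local surrogates are blind to the collapse unconditionally. Polynomial-size surrogates of any constant depth are blind on infinitely many instances, unless $\mathsf{TC}^0=\mathsf{NC}^1$.

### 1.1 Related Work

**Theory of score distillation.** The closest work is Anonymous (2026). We keep its setting, its use of a teacher-driven process as a common reference, and the completed square in its Lemma 3.5. Kornilov et al. (2025) write distillation as a game over the difference of two denoising losses, and identify its value for an unrestricted surrogate. We study that value for restricted surrogates. Wu et al. (2026) study critic quality empirically, and several methods add an adversarial loss (Yin et al., 2024a; Zhou et al., 2025).

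**Prediction and indistinguishability.** Converting a distinguisher into a predictor goes back to Yao (1982). Alvarez-Melis et al. (2022) and Cao & Vempala (2025) do so for the log loss of autoregressive models. Theorem 3.4 is a counterpart for the squared denoising loss, and uses the network distance of Arora et al. (2017). Our tilt is a Doob transform. Tzen & Raginsky (2019) approximate such drifts by Monte-Carlo networks when the reference is Brownian motion, and Kim et al. (2023) correct scores with discriminators trained at all noise levels. Proposition 3.8 adapts the pseudorandomness obstruction for GANs of Chen et al. (2022b). To our knowledge, Theorem 3.6 is the first guarantee for score distillation that covers arbitrary bounded students with a polynomial-size surrogate.

**Computational limits of diffusion.** Standard sampling guarantees require an accurate score (Chen et al., 2022a; Benton et al., 2023), which may be intractable even when sampling is easy (Montanari & Vu, 2025). Liu (2025), Xun & Price (2026), and Kou & Wang (2026) study the depth or query cost of sampling. Theorem 3.9 concerns a different cost: sampling is shallow, and only the surrogate needs depth. Its construction uses parity hiding (Wyner, 1975), group products (Barrington, 1989; Kilian, 1988; Miles & Viola, 2013), and the sampling of such products from prefix products (see Viola, 2012).

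## 2 BACKGROUND

### 2.1 Notation

The *cube* is $[-1,1]^d$, and $\operatorname{clip}$ is coordinatewise projection onto $[-1,1]$. The norm $\|\cdot\|$ is Euclidean. The symbol $\xi$, with or without indices, denotes independent standard Gaussian noise.

A *network* is a directed acyclic graph of affine units, each optionally followed by a ReLU, with affine output units. Its *size* counts units and edges, and its *depth* is the length of its longest path. A *test* is a network $D:\mathbb R^d\to[0,1]$. Define

$$\mathsf d_M(P,Q):=\sup\{|\mathbb E_PD-\mathbb E_QD| : D\text{ is a test of size at most }M\}.$$

This distance increases to $\mathrm{TV}(P,Q)$ as $M\to\infty$. In hardness statements, a *polynomial-size family* also has weights of magnitude at most $2^{\operatorname{poly}(d)}$. All complexity classes are nonuniform.

### 2.2 Diffusion Models

For $X\sim P$, let $X_t=X+\sqrt t\,\xi$ have law $P_t$. We work on $[t_0,T]$, where $0<t_0\le1$ and $T\ge2$. A denoiser $f$ represents the score $(f(x,t)-x)/t$ and has risk

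$$R^P(f):=\int_{t_0}^T t^{-2}\,\mathbb E\|f(X_t,t)-X\|^2\,\mathrm dt.$$

Its excess over the Bayes risk equals its integrated squared score error. If $P$ is supported on the cube, clipping never increases the risk, and convexity gives

$$\kappa^P:=\mathrm{KL}\big(P_T\,\|\,\mathcal N(0,TI)\big)\le d/(2T).$$

The DDPM sampler (Ho et al., 2020) of a teacher $f_\phi$ starts from $\mathcal N(0,TI)$. It moves from level $t$ to level $t'<t$ by

$$x\ \mapsto\ \frac{t'}{t}x+\Big(1-\frac{t'}t\Big)f_\phi(x,t)+\sqrt{\frac{t'(t-t')}{t}}\;\xi. \tag{2.1}$$

### 2.3 Score Identity Distillation (SiD)

**Objective.** The student has law $P^\theta$, and the surrogate is $f_\psi=f_\phi+\Delta$. With $X\sim P^\theta$ and networks evaluated at $(X_t,t)$, put

$$\mathcal L_1:=\int_{t_0}^T t^{-2}\,\mathbb E\|\Delta\|^2\,\mathrm dt,\qquad \mathcal L_2:=\int_{t_0}^T t^{-2}\,\mathbb E\langle\Delta,X-f_\phi\rangle\,\mathrm dt.$$

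In the parameterization of Anonymous (2026), the SiD objective is $\mathcal S_\lambda=(1-\lambda)\mathcal L_1+\lambda\mathcal L_2$ for $\lambda\ge0$.

**Gain.** The *gain* of a denoiser over the teacher, and the best gain at size $M$, are

$$\Gamma^P(f):=R^P(f_\phi)-R^P(f),\qquad \Gamma^P_M:=\sup_{\operatorname{size}(\Delta)\le M}\Gamma^P(f_\phi+\Delta).$$

We write $\Gamma^P_\infty$ for the supremum over all measurable denoisers, and use the superscripts $\theta$ and $\mathrm{data}$ for the two laws of interest. Then $\mathcal S_2=\Gamma^\theta(f_\psi)$. The score errors of the teacher and the surrogate are

$$\epsilon_1:=\Gamma^{\mathrm{data}}_\infty,\qquad \epsilon_3:=\Gamma^\theta_\infty-\Gamma^\theta(f_\psi).$$

## 3 MAIN RESULTS

Section 3.1 states the assumptions, and Section 3.2 gives the guarantee. Section 3.3 shows that efficient surrogates cannot certify more. Section 3.4 shows that shallow or local surrogates certify less. Throughout, $\epsilon\in(0,1)$ and

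$$\Lambda:=\left(\frac{2d\log(eT/t_0)}{t_0\,\epsilon}\right)^{C},$$

where $C$ is a sufficiently large absolute constant.

### 3.1 Assumptions

**Assumption 3.1** (Boundedness). The laws $P^{\mathrm{data}}$ and $P^\theta$ are supported on the cube. The teacher is a network of size at most $M$ with values in the cube.

**Assumption 3.2** (Attained objective). For some $\lambda\ge0$ and $\epsilon_2\ge0$, we have $\mathcal S_\lambda\le\epsilon_2$.

**Assumption 3.3** (Optimality within the class). The network $\Delta$ has size at most $\Lambda M$, and

$$\Gamma^\theta_{\Lambda M}-\Gamma^\theta(f_\psi)\le\epsilon_{\mathrm{opt}}.$$

Assumption 3.3 compares the surrogate only with other networks of the permitted size. It can hold with small $\epsilon_{\mathrm{opt}}$ when $\epsilon_3$ is large. Nothing is assumed about the size or regularity of the student.

### 3.2 Main Theoretical Framework: From Tests to Denoisers

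**Theorem 3.4** (Tests yield better denoisers). Let the teacher be as in Assumption 3.1. Let $Q$ be the output law of (2.1) on the randomly shifted grid of Appendix A.2, which has $N=O(d/(t_0\epsilon^2))$ steps. Then every law $P$ on the cube satisfies

$$\mathsf d_M(P_{t_0},Q)\le\sqrt{\tfrac12\kappa^P+\tfrac14\Gamma^P_{\Lambda M}}+\epsilon. \tag{3.1}$$

The proof is in Appendices A.2–A.4. The denoiser that it builds from a test $D$ has depth $O(N\operatorname{depth}(f_\phi)+\operatorname{depth}(D))$. The weights it adds are polynomial in $\Lambda T$.

With $P=P^{\mathrm{data}}$, the theorem is a guarantee for diffusion sampling itself that needs no score accuracy. If enlarging the network by the factor $\Lambda$ barely lowers its loss, and $T\gg d$, then its samples pass all tests of its own size.

For distillation, it remains to control the best gain by the attained objective.

**Lemma 3.5** (Best gain from the SiD objective). Under Assumptions 3.1–3.3,

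$$\Gamma^\theta_{\Lambda M}\le K_\lambda(\epsilon_2,\epsilon_{\mathrm{opt}}):=\left(\frac{|2-\lambda|\sqrt{\epsilon_{\mathrm{opt}}}+\sqrt{\lambda^2\epsilon_{\mathrm{opt}}+4\epsilon_2}}{2}\right)^2 .$$

**Theorem 3.6** (Guarantee for polynomial-size surrogates). Under Assumptions 3.1–3.3,

$$\mathsf d_M\big(P^\theta_{t_0},P^{\mathrm{data}}_{t_0}\big)\le\sqrt{\tfrac12\kappa^\theta+\tfrac14K_\lambda(\epsilon_2,\epsilon_{\mathrm{opt}})}+\sqrt{\tfrac12\kappa^{\mathrm{data}}+\tfrac14\epsilon_1}+2\epsilon. \tag{3.2}$$

The bound also holds with $\epsilon_1$ replaced by $\Gamma^{\mathrm{data}}_{\Lambda M}\le\epsilon_1$.

**Explanation of Theorem 3.6.** Apart from $2\epsilon$, the right side is that of Anonymous (2026, Theorem 3.6), with $\epsilon_{\mathrm{opt}}$ in place of $\epsilon_3$. In the second form of the bound, no true score appears at all. For an exactly optimized surrogate, $K_\lambda(\epsilon_2,0)=\epsilon_2$ for every $\lambda$. The attained objective then controls the means of all $[0,1]$-valued features and classifiers of size $M$, although none was used in training. Letting $M\to\infty$ and $\epsilon\to0$ in (3.1) recovers the total-variation guarantee in our bounded setting. The proofs are in Appendix A.4.

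### 3.3 What Efficient Surrogates Cannot Certify

**Theorem 3.7** (Converse). Under Assumption 3.1,

$$\Gamma^\theta_M\le\epsilon_1+\Lambda\,\mathsf d_{\Lambda M}\big(P^\theta_{t_0},P^{\mathrm{data}}_{t_0}\big)+\epsilon.$$

For an accurate teacher and a long horizon, the best surrogate and the best discriminator therefore control each other up to polynomial factors. The next statement shows that $\mathsf d_M$ cannot be replaced by total variation, and that a small $\epsilon_3$ can be out of reach.

**Proposition 3.8** (Pseudorandom students). Suppose that one-way functions secure against polynomial-size circuits exist. Let the data be uniform on $\{\pm1\}^d$, with $t_0=1$ and $T=d^2$. There are a teacher and a student of polynomial size, both with values in the cube, such that $\epsilon_1\to0$ and $\mathrm{TV}(P^\theta_{t_0},P^{\mathrm{data}}_{t_0})\to1$. Every polynomial-size family of surrogates has gain at most $o(1)$ and $\epsilon_3=\Omega(d)$.

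Both proofs are in Appendix B.

### 3.4 Network Complexity of the Surrogate: Beyond the Teacher's Architecture

In practice, the surrogate usually copies the teacher's architecture. One might hope that this suffices when the student and the test are also simple. It does not.

**Theorem 3.9** (Undetected mode collapse). Fix $K\ge1$ and $\delta\in(0,1)$. For every large $n=2^k$ there are a dimension $d=\Theta(n^{1+\delta})$, a noise range with $1/t_0,T\le\operatorname{poly}(n)$, a data law on the cube, a teacher, and two one-step generators $G_{\mathrm{data}}$ and $G_\theta$. The three networks take values in the cube, have depth bounded by an absolute constant, and have size and weights $\operatorname{poly}(n)$. They satisfy the following.

1. The errors $\epsilon_1$, $\kappa^{\mathrm{data}}$, $\kappa^\theta$, and the total variation between the law of $G_{\mathrm{data}}$ and the data, are at most $d^{-K}$. Each output of the teacher reads $O(n^\delta)$ coordinates.
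2. A constant-size test of one coordinate has mean $1-o(1)$ under $P^\theta_{t_0}$ and mean $1/60+o(1)$ under $P^{\mathrm{data}}_{t_0}$.
3. If each output of a measurable denoiser $f$ reads only $t$ and at most $n-2$ fixed coordinates of $x$, then $\Gamma^\theta(f)\le d^{-K}$.
4. Suppose that $\mathsf{TC}^0\ne\mathsf{NC}^1$, and fix $L$ and $C_0$. For infinitely many $n$, every network $f$ of depth at most $L$, size at most $n^{C_0}$, and weights at most $2^{n^{C_0}}$ has $\Gamma^\theta(f)\le d^{-K}$.

The proof is in Appendix C. Within either class, the choice $f_\psi=f_\phi$ is optimal up to $d^{-K}$. With this choice the SiD objective vanishes for every student, and so does any update proportional to $f_\psi-f_\phi$. The collapsed student is thus an approximate equilibrium, while a constant-size discriminator rejects it. This gives a reason for adding an adversarial loss that persists when the teacher is accurate.

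Intuitively, the class is the product of $n$ group elements. Those elements become visible at high noise, and the class coordinate only at low noise. At high noise, a surrogate must multiply all the elements to notice the collapse. By the time it can read the class directly, the teacher already predicts the class, and nothing is left to gain.

## 4 CONCLUSIONS AND DISCUSSIONS

For bounded laws under Brownian noising, score distillation can certify a student without approximating its score. A nearly optimal surrogate of polynomial size certifies the student against efficient tests, and this is essentially all that efficient surrogates can certify. Surrogates that are local, or shallow under $\mathsf{TC}^0\ne\mathsf{NC}^1$, can miss the loss of almost every class.

Three limitations remain. Our results concern population losses and do not show that gradient training attains small $\epsilon_2$ or $\epsilon_{\mathrm{opt}}$. The factor $\Lambda$ is a large polynomial that we have not optimized. Finally, Theorem 3.9 is a worst-case construction, and it is open which natural data laws allow a surrogate of the teacher's size.

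## A PROOFS FOR THE GUARANTEE

### A.1 ReLU toolbox

**Lemma A.1.** Let $\zeta\in(0,1)$ and $B\ge1$.

1. For fixed $p$, consider a $B$-Lipschitz function, bounded by $B$, on a box inside $[-B,B]^p$. A constant-depth network of size and weights $\operatorname{poly}(B/\zeta)$ approximates it uniformly within $\zeta$.
2. A constant-depth network of size and weights $\operatorname{poly}(m/\zeta)$ approximates $\prod_{j\le m}z_j$ within $3\zeta$ on $[-1,1]^m$.

*Proof.* For part 1, interpolate linearly on the standard triangulation of a grid of mesh at most $\zeta/(B\sqrt p)$. In rescaled coordinates, each basis function is $\operatorname{ReLU}(1-\max(0,z_1,\dots,z_p)+\min(0,z_1,\dots,z_p))$. For part 2, consider

$$\exp\Big(\sum_j\log\max(|z_j|,\zeta)\Big)\cos\Big(\frac\pi2\sum_j\big(1-\operatorname{clip}(z_j/\zeta)\big)\Big).$$

This equals the product if all $|z_j|\ge\zeta$. Otherwise both have magnitude at most $\zeta$. Apply part 1 to the functions of one or two variables in the display. □

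When composing a bounded number of these blocks, we clip intermediate values to their true ranges. Errors then grow by at most the product of the Lipschitz constants.

### A.2 The reference sampler and the exact correction

Put $s=1/t$. Let $X\sim P$, let $W$ be an independent Brownian motion, and set $U_s=sX+W_s$. The pair $(X,U_s/s)$ has the law of $(X,X_{1/s})$. Writing $f(u,s):=f_\phi(u/s,1/s)$, we have

$$R^P(f_\phi)=\int_{1/T}^{1/t_0}\rho(s)\,\mathrm ds,\qquad \rho(s):=\mathbb E\|f(U_s,s)-X\|^2\in[0,4d].$$

Let $h=\epsilon^2/(2d)$, and draw $\omega$ uniformly from $(0,h)$. The grid $r_0<\dots<r_N$ consists of $1/T$, $1/t_0$, and the points $1/T+\omega+ih$ between them. Define

$$Y_0\sim\mathcal N(0,r_0I),\qquad Y_{j+1}=Y_j+(r_{j+1}-r_j)f(Y_j,r_j)+\sqrt{r_{j+1}-r_j}\,\xi_j. \tag{A.1}$$

In the variables $Y_j/r_j$, this is (2.1). Let $Q_\omega$ be the law of $t_0Y_N$, and let $Q=\mathbb E_\omega Q_\omega$.

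Set $R_\omega:=\sum_{j<N}(r_{j+1}-r_j)\rho(r_j)$. The first term is at most $4dh$. In the other terms, bound each step length by $h$ and average over $\omega$. This gives

$$\mathbb E_\omega R_\omega\le R^P(f_\phi)+2\epsilon^2. \tag{A.2}$$

Now fix $\omega$ and a test $D$ of size at most $M$. Put $\alpha_\omega=\mathbb E_{P_{t_0}}D-\mathbb E_{Q_\omega}D$ and $\beta=4\alpha_\omega$. Define

$$V_j(y):=\mathbb E\big[e^{\beta D(t_0Y_N)}\mid Y_j=y\big].$$

These functions are continuous and take values in $[e^{-4},e^4]$. For $s\in[r_j,r_{j+1})$, put $\tau=r_{j+1}-s$ and

$$H(s,u;y):=\mathbb E\,V_{j+1}\big(u+\tau f(y,r_j)+\sqrt\tau\,\xi\big),\qquad q(s,u;y):=\nabla_u\log H(s,u;y).$$

Abbreviate $f_j=f(U_{r_j},r_j)$ and $q_s=q(s,U_s;U_{r_j})$.

**Lemma A.2** (Exact correction).

$$\widetilde R_\omega:=\sum_{j<N}\int_{r_j}^{r_{j+1}}\mathbb E\|X-f_j-q_s\|^2\,\mathrm ds\ \le\ R_\omega-4\alpha_\omega^2+2\kappa^P.$$

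*Proof.* For $s<r_{j+1}$, the function $H$ is smooth in $(s,u)$ and solves

$$\partial_sH+\langle f(y,r_j),\nabla H\rangle+\tfrac12\operatorname{tr}\nabla^2H=0.$$

Since $\mathrm dU_s=X\,\mathrm ds+\mathrm dW_s$, Itô's formula gives

$$\mathrm d\log H(s,U_s;U_{r_j})=\tfrac12\big(\|X-f_j\|^2-\|X-f_j-q_s\|^2\big)\,\mathrm ds+\langle q_s,\mathrm dW_s\rangle.$$

The field $q$ is bounded when $\tau$ is bounded away from zero, so the stochastic integral has mean zero up to any $s<r_{j+1}$. At $s=r_j$ we have $H=V_j(U_{r_j})$. As $s\uparrow r_{j+1}$, continuity gives $H\to V_{j+1}(U_{r_{j+1}})$. Pass to this limit by bounded convergence on the left and monotone convergence on the right. Summing over $j$ yields

$$\tfrac12(R_\omega-\widetilde R_\omega)=\beta\,\mathbb E_{P_{t_0}}D-\mathbb E\log V_0(U_{r_0}). \tag{A.3}$$

The law of $U_{r_0}$ has divergence $\kappa^P$ from that of $Y_0$. The Donsker–Varadhan inequality and Hoeffding's lemma give

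$$\mathbb E\log V_0(U_{r_0})\le\kappa^P+\log\mathbb E_{Q_\omega}e^{\beta D}\le\kappa^P+\beta\,\mathbb E_{Q_\omega}D+\beta^2/8.$$

Hence (A.3) is at least $\beta\alpha_\omega-\beta^2/8-\kappa^P=2\alpha_\omega^2-\kappa^P$. □

### A.3 ReLU realization of the correction

The predictor $f_j+q_s$ uses an earlier state and exact expectations. We remove both features.

**Lemma A.3.** There is a network $F(x,t)$ such that $F-f_\phi$ has size at most $\Lambda M$ and $R^P(F)\le\widetilde R_\omega+2\epsilon^2$.

*Proof.* We use parameters $J$, $B$, and $\zeta<1/2$, which are chosen at the end.

**Step 1: a randomized denoiser.** Given $x$ and $s\in[r_j,r_{j+1})$, set

$$u=sx,\qquad y=\frac{r_j}{s}u+\sqrt{\frac{r_j(s-r_j)}{s}}\;\xi.$$

By the Brownian bridge formula, when $x=X_{1/s}$ the triple $(X,u,y)$ has the law of $(X,U_s,U_{r_j})$.

For $i\le J$, run (A.1) independently from $Y_{j+1}^{(i)}=u+\tau f(y,r_j)+\sqrt\tau\,\xi^{(i)}$. Put

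$$w_i=e^{\beta D(t_0Y_N^{(i)})},\qquad \widehat q=\frac{\sum_iw_i\xi^{(i)}}{\sqrt\tau\sum_iw_i},$$

and output $\operatorname{clip}(f(y,r_j)+\widehat q)$.

Condition on $(u,y)$. Differentiating the Gaussian density gives $q=a/\sqrt\tau$, where $a=\mathbb E[w_1\xi^{(1)}]/\mathbb Ew_1$. Thus

$$\widehat q-q=\frac{\sum_iw_i(\xi^{(i)}-a)}{\sqrt\tau\sum_iw_i},$$

and the summands in the numerator are independent and centered. The weights lie in $[w_*,e^4w_*]$, where $w_*=\min(1,e^\beta)$. Since $a$ minimizes $a'\mapsto\mathbb E[w_1\|\xi^{(1)}-a'\|^2]$,

$$\mathbb E\|\widehat q-q\|^2\le\frac{e^4\,\mathbb E[w_1\|\xi^{(1)}\|^2]}{J\tau w_*}\le\frac{e^8d}{J\tau}.$$

The map $z\mapsto\|X-\operatorname{clip}z\|^2$ is $4\sqrt d$-Lipschitz, and $\tau^{-1/2}$ has integral at most $2$ over each step. The randomized denoiser therefore has risk at most $\widetilde R_\omega+8e^4dN/\sqrt J$.

**Step 2: truncation.** Output zero if $\tau<\zeta$, or if any of the at most $d(1+JN)$ internal Gaussian scalars exceeds $B$ in magnitude. Losses lie in $[0,4d]$, so this adds at most

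$$4dN\zeta+8d^2(1+JN)e^{-B^2/2}/t_0.$$

**Step 3: freezing time and randomness.** Split $[1/T,1/t_0]$ geometrically into $O(\log(eT/t_0)/\zeta)$ cells with endpoint ratio at most $1+\zeta$. In each cell $c$, choose a time $r$ and values of the internal Gaussians for which the expected loss is at most its average over the cell. This gives a deterministic map $F_c(x)$.

For $s$ in the same cell, the laws of $(X,X_{1/s})$ and $(X,X_{1/r})$ have divergence at most $d\zeta^2/2$. By Pinsker's inequality, using $F_c$ throughout its cell adds at most $2d^{3/2}\zeta/t_0$ in total.

**Step 4: the network.** Each nonzero $F_c$ consists of affine maps, at most $1+JN$ copies of the teacher, $J$ copies of $D$, the final exponentials and quotients, and a clip. Only the exponentials and quotients need approximation, and their outputs never enter the teacher or the test.

After division by $J$, the numerator coordinates are at most $e^4B$ in magnitude, and the denominator lies in $[e^{-4}\sqrt\zeta,e^4]$. Lemma A.1 therefore gives a network $\widehat F_c$, with values in the cube, within $\zeta$ of $F_c$ in each coordinate. This adds at most $4d\zeta/t_0$.

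Choose trapezoids $\chi_c(t)\in[0,1]$ supported on the respective cells. Make them equal to one there, except on a set of total $s$-measure $\zeta$. Define

$$F(x,t)=\sum_c\Big[\operatorname{ReLU}\big(\widehat F_c(x)+\chi_c(t)-1\big)-\operatorname{ReLU}\big(-\widehat F_c(x)+\chi_c(t)-1\big)\Big].$$

This network takes values in the cube and equals $\widehat F_c$ where $\chi_c=1$. The switching adds at most $4d\zeta$.

Choose $J$, and then $B$ and $1/\zeta$, polynomial in $d/(t_0\epsilon)$ so that all added errors sum to at most $2\epsilon^2$. The number of copies of the teacher and the test, and the size of everything else, are polynomial in $d\log(eT/t_0)/(t_0\epsilon)$. This proves the size bound. □

### A.4 Proofs of Theorem 3.4, Lemma 3.5, and Theorem 3.6

*Proof of Theorem 3.4.* Lemmas A.2 and A.3 give, for every $\omega$,

$$\Gamma^P_{\Lambda M}\ge R^P(f_\phi)-R_\omega+4\alpha_\omega^2-2\kappa^P-2\epsilon^2.$$

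Average over $\omega$, and apply (A.2) and Jensen's inequality:

$$4\big(\mathbb E_{P_{t_0}}D-\mathbb E_QD\big)^2\le\Gamma^P_{\Lambda M}+2\kappa^P+4\epsilon^2.$$

Take square roots and the supremum over $D$. □

*Proof of Lemma 3.5.* Write $\Gamma=\Gamma^\theta_{\Lambda M}$. Every real multiple $c\Delta$ has the permitted size, so $\Gamma\ge2c\mathcal L_2-c^2\mathcal L_1$ for all $c$. Hence $\mathcal L_2^2\le\Gamma\mathcal L_1$. There are therefore vectors $p,q\in\mathbb R^2$ with

$$\|p\|^2=\Gamma,\qquad\|q\|^2=\mathcal L_1,\qquad\langle p,q\rangle=\mathcal L_2.$$

For $z=p-q$ we have $\|z\|^2=\Gamma-\Gamma^\theta(f_\psi)\le\epsilon_{\mathrm{opt}}$. Expanding gives

$$\mathcal S_\lambda=\big\|p-\tfrac{2-\lambda}2z\big\|^2-\tfrac{\lambda^2}4\|z\|^2.$$

The triangle inequality yields $\|p\|\le\sqrt{\epsilon_2+\lambda^2\epsilon_{\mathrm{opt}}/4}+\tfrac12|2-\lambda|\sqrt{\epsilon_{\mathrm{opt}}}$. □

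*Proof of Theorem 3.6.* The law $Q$ does not depend on $P$. Apply Theorem 3.4 to the student and to the data, add the two bounds, and use Lemma 3.5. □

## B PROOFS FOR THE CONVERSE

### B.1 Proof of Theorem 3.7

Take a competitor in the definition of $\Gamma^\theta_M$ and clip it. The result $f$ has size $O(M)$, and $\Delta=f-f_\phi$ takes values in $[-2,2]^d$.

Write $Y=X_{t_0}$ and $X_t=Y+\sqrt{t-t_0}\,\xi$, and put $c_t=t_0/\sqrt{t-t_0}$. The Gaussian vector $Y-c_t\xi-X$ is centered and uncorrelated with $X_t-X$. It is therefore independent of $(X,X_t)$. For every law $P$ on the cube, it follows that

$$\Gamma^P(f)=\int_{t_0}^Tt^{-2}\,\mathbb E_\xi\mathbb E_{Y\sim P_{t_0}}\Psi_{t,\xi}(Y)\,\mathrm dt,\qquad \Psi_{t,\xi}(y):=2\langle\Delta,y-c_t\xi-f_\phi\rangle-\|\Delta\|^2,$$

where the networks are evaluated at $(y+\sqrt{t-t_0}\,\xi,t)$.

Project the explicit $y$ in the inner product onto $[-B,B]^d$. Since $\mathbb EY_i^2\le2$, this changes the expectation by at most $8d/B$. The term containing $c_t\xi$ is linear in $\Delta$. Approximate the other products by Lemma A.1, with total error $\zeta$. The result is a network of size $O(M)+\operatorname{poly}(dB/\zeta)$, bounded in magnitude by

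$$b_{t,\xi}=4d(B+2)+1+4c_t\|\xi\|_1.$$

An affine rescaling makes it a test. Take $B=32d/(t_0\epsilon)$ and $\zeta=t_0\epsilon/4$. Then

$$\Gamma^\theta(f)\le\Gamma^{\mathrm{data}}(f)+\epsilon+\mathsf d_{\Lambda M}\big(P^\theta_{t_0},P^{\mathrm{data}}_{t_0}\big)\int_{t_0}^T2t^{-2}\,\mathbb Eb_{t,\xi}\,\mathrm dt.$$

The first term is at most $\epsilon_1$. The integral is at most $\Lambda$, because $\int_{t_0}^\infty t^{-2}c_t\,\mathrm dt=\pi/(2\sqrt{t_0})$. □

### B.2 Proof of Proposition 3.8

The Bayes denoiser of the data is $\tanh(x/t)$, applied coordinatewise, and its risk is $\Omega(d)$. Lemma A.1 gives a polynomial-size teacher with $\epsilon_1\to0$.

By Håstad et al. (1999), there is a polynomial-size map from $\ell=\lfloor\sqrt d\rfloor$ signs to $d$ signs whose output no polynomial-size circuit distinguishes from uniform with nonnegligible advantage. The student applies this map to $\operatorname{clip}(2^dZ_i)$, $i\le\ell$, where $Z$ is its Gaussian input, and clips the output. These seed values are signs except with exponentially small probability, which affects the estimates below by $o(1)$.

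Consider a clipped polynomial-size family $f$. For fixed $t$ and polynomially bounded noise, its loss is a function of $X$ that a polynomial-size circuit evaluates within $2^{-d}$. Pseudorandomness gives $R^\theta(f)=R^{\mathrm{data}}(f)+o(1)$, and the same holds for the teacher. Hence $\Gamma^\theta(f)\le o(1)$ and $R^\theta(f)=\Omega(d)$. Both conclusions extend to unclipped families.

The I-MMSE identity $\frac{\mathrm d}{\mathrm ds}I(X;U_s)=\frac12\mathbb E\|X-\mathbb E[X\mid U_s]\|^2$ (Guo et al., 2005) bounds the student's Bayes risk by $2\ell\log2+o(1)$. Thus $\epsilon_3=\Omega(d)$.

Finally, consider the set of $x$ with $\langle x,y\rangle\ge d/2$ for one of the $2^\ell$ outputs $y$. It has probability $1-o(1)$ under $P^\theta_{t_0}$, and at most $2^\ell e^{-d/16}$ under $P^{\mathrm{data}}_{t_0}$. □

## C PROOF OF THEOREM 3.9

### C.1 The data and the two generators

Let $m=\lceil n^\delta\rceil$ and $\eta=n^{-2K-3}$. Fix a constant $A\ge4$ with $\delta(A/2-1)>\log_2A+6K+14$. For $0\le\ell\le k$, set

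$$a_\ell=A^{-\ell/2},\qquad s_\ell=A^{\ell+1}\log m,\qquad a_*=\eta/\sqrt{s_k},$$

$$t_0=(a_*/n)^2,\qquad T=1/\eta,\qquad\nu=m^{1-A/2}.$$

The dimension is $d=6n+6m(n-1)+1\le13n^2$. Since $1/t_0=An^{\log_2A+4K+8}\log m$, for large $n$ we have

$$d\nu/t_0\le\eta,\qquad n\eta s_0=o(d^{-K}),\qquad d/(2T)\le d^{-K}. \tag{C.1}$$

We use the simple group $A_5$, which has order 60 and identity $e$. Fix an injection $c:A_5\to\{\pm1\}^6$ and a bijection $\iota:A_5\to\{1/60,2/60,\dots,1\}$.

Place $g=(g_1,\dots,g_n)\in A_5^n$ on the leaves of a complete binary tree, which form level 0. Each internal node $v$ carries the ordered product $g_v$ of its two children. A *lock* for a sign $b$ is a uniformly random string of $m$ signs with product $b$. Given $g$, the vector $X$ consists of:

- the code $c(g_v)$ for each leaf $v$;
- for each node $v$ at level $\ell\ge1$, independent locks for the six signs of $c(g_v)$, scaled by $a_\ell$;
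- the class coordinate $a_*\iota(g_1\cdots g_n)$.

Under the data law, $g$ is uniform. Under the *collapsed law*, $g$ is uniform subject to $g_1\cdots g_n=e$.

Both laws have constant-depth generators. Put $\pi_0=e$ and draw $\pi_1,\dots,\pi_n$ uniformly, setting $\pi_n=e$ for the collapsed law. The node above leaves $i+1,\dots,j$ receives $\pi_i^{-1}\pi_j$. A lock is $(\sigma_0\sigma_1,\dots,\sigma_{m-1}\sigma_m)$, where $\sigma_0=1$, $\sigma_m=b$, and the other signs are uniform.

Each output depends on at most three of these discrete variables, and there are at most $d$ of them. Steep ramps extract each variable in one-hot form from one Gaussian, with total failure probability at most $\nu$. One further ReLU layer and an affine map compute the outputs, which we clip. This defines $G_{\mathrm{data}}$ and $G_\theta$, each within total variation $\nu$ of its target.

Class values are $a_*/60$ apart, while the noise at $t_0$ has standard deviation $a_*/n$. A trapezoid around $a_*\iota(e)$ therefore proves part 2.

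### C.2 The teacher

Write $s=1/t$ and $u=sx$. For a leaf $v$, let $\mu(u_v)$ be the posterior mean of its code given its six observations, under the uniform prior. The codes have equal norms, so $\mu$ is a fixed Lipschitz function of $u_v$.

For a lock at level $\ell$, put $z_j=\tanh(a_\ell u_j)$. Relative to a string of independent uniform signs, its observation has likelihood ratio $1+b\prod_jz_j$. Given $b$, the posterior mean of its $i$-th sign is

$$\frac{z_i+b\prod_{j\ne i}z_j}{1+b\prod_jz_j}. \tag{C.2}$$

Define a denoiser $f^\circ$ as follows.

- Decode each leaf sign by $\operatorname{clip}(u_j)$, and each lock by $\prod_j\operatorname{clip}(a_\ell u_j)$.
- On a leaf, output $\mu(u_v)$.
- On a lock, predict $\widehat b\in[-1,1]$ from the twelve decoded signs of the node's children, using a multilinear extension of the multiplication table. Evaluate (C.2) with $\widehat b$, replacing the denominator by its maximum with $\nu$. Clip and multiply by $a_\ell$.
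- On the class coordinate, output a value in $[0,a_*]$ read from the root's decoded signs by a multilinear lookup table.

This is a composition of boundedly many layers of the blocks in Lemma A.1, all with polynomial Lipschitz constants. Let $f_\phi$ be a clipped constant-depth network within $\nu$ of $f^\circ$ in each coordinate, for $\|x\|_\infty\le1+n\sqrt T$ and $t\in[t_0,T]$. The complement of this box has exponentially small probability. Each output reads at most $13m$ coordinates, and a leaf output reads only its own leaf.

Define an oracle predictor $Z_s$. On leaf coordinates with $s<s_0$, it equals $\mu(U_{s,v})$. In all other cases it equals $\mathbb E[X\mid U_s,g]$.

**Lemma C.1.** For every $g$,

$$\int_{1/T}^{1/t_0}\mathbb E\big[\|f_\phi-Z_s\|^2\mid g\big]\,\mathrm ds=O(\eta).$$

*Proof.* By (C.1), it suffices to treat $f^\circ$. A sign at level $\ell$ has signal-to-noise ratio $\varrho=a_\ell^2s$. We use two estimates.

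First, if $s\ge s_\ell$, then $\varrho\ge A\log m$. The clipped observation differs from the true sign with probability

$$\mathbb P(\varrho+\sqrt\varrho\,\xi<1)\le e^{1-\varrho/2}\le3m^{-A/2}. \tag{C.3}$$

Second, if $\ell\ge1$ and $s\le s_{\ell-1}$, then $\varrho\le\log m$. Any $m-1$ signs of a lock are independent and uniform. With $\Phi$ the standard normal distribution function, for large $n$ we obtain

$$\mathbb E\prod_{j\ne i}|z_j|=\big(1-2\Phi(-\sqrt\varrho)\big)^{m-1}\le e^{-m^{1/3}}\le\nu. \tag{C.4}$$

Consider a coordinate of a lock at level $\ell$. If $s\ge s_{\ell-1}$, then (C.3) gives $\widehat b=b$ except with probability $O(\nu)$. The likelihood ratio falls below $\nu$ with probability at most $\nu$. The mean squared error is therefore $O(\nu)$.

If $s<s_{\ell-1}$, put $p=\prod_{j\ne i}|z_j|$. When $p\le1/2$, expression (C.2) is within $2p$ of $z_i$ for every $b\in[-1,1]$. So the error is always at most $\min(2,4p)$, and (C.4) again gives mean squared error $O(\nu)$.

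For a leaf with $s\ge s_0$, the posterior mean $\mu$ is at least as accurate as the clipped observation on average over $g_v$. By (C.3), its mean squared error is $O(\nu)$. Fixing $g_v$ costs a factor of at most 60.

The class coordinate has mean squared error $O(\nu)$ for $s\ge s_k$. Earlier times contribute at most $a_*^2s_k=\eta^2$. The total is $O(d\nu/t_0+\eta^2)=O(\eta)$. □

### C.3 Reduction to the leaves

Let $f$ be any measurable denoiser. Clipping only increases its gain, so assume that $f$ takes values in the cube, and put $\Delta=f-f_\phi$. Completing the square gives

$$2\langle\Delta,X-f_\phi\rangle-\|\Delta\|^2\le2\langle\Delta,X-Z_s\rangle+\|Z_s-f_\phi\|^2.$$

The inner product on the right has mean zero in every coordinate where $Z_s=\mathbb E[X\mid U_s,g]$. Only the leaves at times $s<s_0$ remain.

At these times, (C.4) shows that each observed lock is within total variation $\nu$ of an observed string of independent signs. The observed class coordinate is within $a_*\sqrt s\le\eta$ of pure noise. Given $g$, these observations are independent of the leaf noise. We may therefore replace all non-leaf observations by variables independent of $g$, at a total-variation cost of at most $6n\nu+\eta\le2\eta$.

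Let $\omega$ collect these replacements and the leaf noise, and let $\widetilde x(g,\omega)$ be the resulting input. Define

$$\Psi_s(g,\omega):=\sum_{v\text{ leaf}}\big\langle\Delta_v(\widetilde x,1/s),\,c(g_v)-\mu(s\widetilde x_v)\big\rangle,\qquad|\Psi_s|\le24n.$$

For either the data law or the collapsed law, Lemma C.1 now gives

$$\Gamma^P(f)\le O(n\eta s_0)+2\int_{1/T}^{s_0}\mathbb E_{g,\omega}\Psi_s(g,\omega)\,\mathrm ds. \tag{C.5}$$

The first term is $o(d^{-K})$, uniformly in $f$. Passing from the collapsed law to the law of $G_\theta$ changes the gain by at most $8d\nu/t_0\le8\eta$, which this term absorbs.

**Proof of part 1.** For uniform $g$, we have $\mathbb E[c(g_v)\mid\widetilde x]=\mu(s\widetilde x_v)$. Every scalar summand of $\Psi_s$ therefore has mean zero. Applying (C.5) to the Bayes denoiser gives $\epsilon_1=o(d^{-K})$. The other claims follow from (C.1) and the constructions above.

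**Proof of part 3.** Each scalar summand of $\Psi_s$ depends on at most $n-1$ leaves. Under the collapsed law, any $n-1$ leaves are independent and uniform. The summand thus has the same mean as under the data, which is zero.

### C.4 A shallow surrogate would multiply group elements

We use two standard facts. Multiplication of two integers, iterated addition, and comparison have polynomial-size constant-depth threshold circuits (Chandra et al., 1984). If products of $n$ elements of $A_5$ have such circuits, then $\mathsf{TC}^0=\mathsf{NC}^1$ (Barrington, 1989).

Suppose that the conclusion of part 4 fails. Then for all large $n=2^k$, some network $f$ of the stated complexity has gain above $d^{-K}$.

**Step 1: a distinguisher.** By (C.5), the integral of $\mathbb E\Psi_s$ is at least $d^{-K}/4$ under the collapsed law. It is zero under the uniform law. Discard the exponentially unlikely event that $\omega$ has an entry larger than $2n\sqrt T$ in magnitude. By averaging, we can fix $s$ and $\omega$ so that $\Psi(g):=\Psi_s(g,\omega)$ satisfies

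$$\mathbb E[\Psi\mid g_1\cdots g_n=e]-\mathbb E\Psi\ge\gamma:=d^{-K}/(8s_0),$$

where $g$ is uniform. Each input to $f$, and each factor $c(g_v)-\mu(s\widetilde x_v)$, now depends on at most one leaf. Fixed-point arithmetic with polynomially many bits evaluates $\Psi$ within $2^{-n}$ by a threshold circuit of polynomial size and depth $O(L+1)$.

**Step 2: separating all products.** Put $p(y)=\mathbb E[\Psi\mid g_1\cdots g_n=y]$, and define

$$\operatorname{dist}(y,y'):=\max_{a,b\in A_5}|p(ayb)-p(ay'b)|.$$

This pseudometric is invariant under left and right multiplication. Step 1 gives some $z$ with $\operatorname{dist}(e,z)\ge\gamma$. If $y\ne y'$, the conjugates of $y^{-1}y'$ generate the simple group $A_5$. Hence $z$ is a product of at most 60 of them. Invariance and the triangle inequality give

$$\operatorname{dist}(y,y')\ge\gamma/60\qquad\text{whenever }y\ne y'.$$

Estimates of all the numbers $p(ayb)$ within $\gamma/150$ therefore determine $y$.

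**Step 3: worst-case inputs.** Take any word $w_1,\dots,w_n$ with product $y$. For independent uniform $\pi_1,\dots,\pi_{n-1}$, the tuple

$$\big(aw_1\pi_1,\ \pi_1^{-1}w_2\pi_2,\ \dots,\ \pi_{n-1}^{-1}w_nb\big)$$

is uniform among tuples with product $ayb$ (Kilian, 1988). Average $\Psi$ over $O(n^3/\gamma^2)$ independent such tuples, in parallel. By Hoeffding's inequality and a union bound over the $60^{n+2}$ choices of $(w,a,b)$, one fixed choice of the randomness makes every estimate accurate within $\gamma/200$. The evaluation error $2^{-n}$ keeps it within $\gamma/150$.

Comparing the estimates with the 60 possible profiles recovers $y$. Since $1/\gamma=\operatorname{poly}(n)$, the resulting threshold circuit has polynomial size and constant depth. Padding with $e$ handles all word lengths. Thus $\mathsf{TC}^0=\mathsf{NC}^1$, which proves part 4. □
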